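# Universal Profit in Markovian Price Models Ends at Two Assets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a market of $d$ assets whose joint price movement depends arbitrarily on the current prices. For one asset, Kakade and Kearns gave a strategy that knows nothing about this dependence and still profits whenever a fully informed trader earns at a positive rate. We prove that such a strategy exists if and only if $d\le 2$. For three assets we construct Markovian markets in which the informed trader earns a constant per step, while to everyone else the prices are exactly a martingale.

## 1 Introduction

We ask how far the Markov property alone can take a trader. Kakade and Kearns [2005] let the bias of one stock be an arbitrary unknown function of its price. They showed that if knowledge of this function is worth $v$ per step, then a fixed strategy earns an amount of order $v^3$ without it. No stationarity or recurrence is needed. Their aim was to identify a rich family of price processes that still permits such *universal profit*.

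Our main result locates the limit of this phenomenon when the state is a vector of prices. Universal profit is possible with two assets and impossible with three, even if only one price moves at a time and by a single tick. We also show that the second asset is expensive: the best guarantee falls from a polynomial in $v$ to $\exp(-v^{-\Theta(1)})$.

The one-asset proof rests on the fact that a price must either revisit old levels or travel far. This fails in the plane, where a path can avoid itself for $T$ steps within distance $O(\sqrt T)$ of its start. We replace trend-following by a strategy that is paid for each new price vector visited. For three assets, we build a fair price process out of short random walks on disjoint segments. The outcome of each walk can be written in advance into the transition probabilities on its segment. The difficulty is to keep finding unused segments forever without making them long.

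The extension to several assets is a natural one. Pairs trading and index arbitrage both assume that the drift of one price depends on the levels of others. Our results show that this assumption alone is enough to guarantee profit for a pair, but not for a larger basket.

Section 2 defines the model and Section 3 discusses earlier work. Section 4 proves the main result. Section 5 bounds the profit available with two assets. Section 6 shows that universal profit returns, for any number of assets, if every single-tick move always has probability at least $\delta>0$.

## 2 Model and Definitions

Fix positive integers $d,K,\kappa$. The state at time $t$ consists of a price vector $p_t\in\mathbb Z^d$ and an observable auxiliary variable with $\kappa$ possible values. A *model* $\omega$ is any time-homogeneous Markov chain on these states with $p_0=0$ and
$$p_{t+1}-p_t\in S=\{-K,\dots,K\}^d .$$
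Let $\mathcal M(d,K,\kappa)$ be the class of all models. The basic model of Kakade and Kearns has $d=\kappa=1$ and moves $\pm1$. Translating all prices changes nothing, so our constructions may start at any convenient point.

A *strategy* $A$ chooses a position $\theta_t\in[-1,1]^d$ from the states seen up to time $t$, possibly at random. Its gain and its value are
$$G_T(A)=\sum_{t<T}\theta_t\cdot(p_{t+1}-p_t),\qquad V(A,\omega,T)=\mathbf E_\omega[G_T(A)]/T .$$
Let $b_t$ be the expected price move under $\omega$ from the state at time $t$. A trader who knows $\omega$ does best by holding the signs of the coordinates of $b_t$, which has value
$$V^*(\omega,T)=\frac1T\sum_{t<T}\mathbf E_\omega\|b_t\|_1 .$$

For a class of models, put
$$f(v,T)=\sup_A\ \inf\{V(A,\omega,T): V^*(\omega,T)\ge v\}.$$
The class is *universally profitable* if $\liminf_{T\to\infty}f(v,T)>0$ for every $v\in(0,1]$. This is a weak requirement, since the strategy may depend on both $v$ and $T$.

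A *prior* $\pi$ is a probability distribution on models. Its *averaged law* is obtained by drawing $\omega$ from $\pi$ and then running the chain. We write $R_T$ for the number of distinct vectors among $p_1,\dots,p_T$, and $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote positive constants that depend at most on $d$ and $K$ and may change from line to line.

## 3 Related Models

The closest work is Kakade and Kearns [2005]. Their Theorem 1 gives $\liminf_T f(v,T)\ge v^3/16$ in their basic model, and they also treat a bounded auxiliary state. We borrow their plan of combining a statistical strategy with a second strategy that covers the case of few repeated states.

Universal portfolios with side information (Cover and Ordentlich [1996]) use a fixed finite set of states, and the schemes of Algoet [1992] assume a stationary ergodic market. Neither assumption holds here. For unrestricted price sequences universal profit is impossible; see Svozil [2026] for a recent treatment. The constraint in our problem is that the market must behave in the same way whenever a state recurs. Criens [2016] finds a change between two and three assets in a different question, the existence of equivalent local martingale measures for certain known diffusions.

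Our proofs use several ideas from probability. Planar simple random walk visits order $n/\log n$ sites in $n$ steps (Dvoretzky and Erdős [1951]), and stationary planar walks obeying a central limit theorem are recurrent (Schmidt [1998], Conze [1999]). The ranges of particular self-interacting planar martingales are studied by Angel et al. [2023] and Qin [2026]. Qin uses a logarithmic potential summed over the visited sites, as we do. We need a bound for every martingale with bounded lattice steps, however degenerate. Turning such a bound into a trading strategy is standard duality (Beiglböck and Nutz [2014], Rakhlin and Sridharan [2017]).

A fair walk conditioned on its exit point is a Doob transform, and conditioning on the future is the usual model of an insider (Pikovsky and Karatzas [1996]). Proving transience with a negative power of the distance is also classical (Lamperti [1960], Peres et al. [2013]). Section 6 combines the use of loops from Diaconis and Freedman [1980] with an entropy argument in the manner of Kaimanovich and Vershik [1983].

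## 4 Main Result

Both halves of the result turn on whether a fair price process can keep reaching new states. In two dimensions it cannot do so at a positive rate. A path therefore either repeats states often enough for learning, or is far enough from fair to be exploited. In three dimensions a fair process can permanently abandon its past at a positive rate, and the model can then encode part of the future.

**Theorem 1** *(Main Result) For all $K,\kappa\ge1$, the class $\mathcal M(d,K,\kappa)$ is universally profitable if and only if $d\le2$. More precisely:*

*(a) Let $d\le 2$ and $\gamma\in(0,1]$. There is a strategy $A_{\rm master}(\gamma)$ such that for all $\omega$ and $T$,*
$$V(A_{\rm master}(\gamma),\omega,T)\ \ge\ e^{-C\kappa^3/\gamma^6}\,\big(V^*(\omega,T)-\gamma\big)-2/T .$$

*(b) Let $d\ge3$. There are absolute constants $v_0>0$ and $T_0$ such that for every $T\ge T_0$ and every strategy $A$, some model satisfies*
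$$V^*(\omega,T)\ge v_0\qquad\text{and}\qquad V(A,\omega,T)\le 1/\sqrt{v_0T}.$$
*This model has no auxiliary state, and at each step exactly one price moves, by one tick.*

The strategy in (a) does not need to know $T$, and its guarantee comes from an inequality that holds on every path. Part (b) rules out every positive rate of profit, however small in relation to $v_0$.

Adding assets whose prices never move reduces the theorem to the cases $d=2$ and $d=3$. Sections 4.1 and 4.2 treat $d=2$, Section 4.3 treats $d=3$, and Section 4.4 completes the proof.

### 4.1 A Statistical Strategy

Online gradient ascent (Zinkevich [2003], Theorem 1) has the following guarantee. For any sequence $z_1,z_2,\ldots\in S$, it chooses $\theta_j\in[-1,1]^2$ before seeing $z_j$, and for every $n$,
$$\sum_{j\le n}\theta_j\cdot z_j\ \ge\ \Big\|\sum_{j\le n}z_j\Big\|_1-C\sqrt n .$$
Let $A_{\rm stat}$ run a separate copy of this algorithm at each state. Let $H_T$ be the largest gain obtainable in hindsight by assigning one fixed position to each state. The informed trader uses such an assignment, so $\mathbf E_\omega H_T\ge TV^*(\omega,T)$.

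**Theorem 2** *(Statistical Strategy) On every path, $G_T(A_{\rm stat})\ge H_T-C\sqrt{\kappa R_TT}$.*

**Proof:** At most $\kappa(R_T+1)\le2\kappa R_T$ states are visited before time $T$, and their numbers of visits sum to $T$. Add the guarantees and apply Cauchy–Schwarz. $\square$

### 4.2 A Range Strategy

We next give a strategy that profits when $R_T$ is large, even if there is no trend.

**Theorem 3** *(Range Strategy) For every integer $m\ge m_0(K)$ there is a strategy $A_{\rm range}$ such that, with $N=2^{m^3}$, on every path and for every $T$,*
$$G_T(A_{\rm range})\ge \frac{R_T-CT/m}{N}-2 .$$

We first bound the range of a planar martingale. The next lemma says that the range is small unless the covariance changes between two time scales. We measure the change with $\sqrt{\det}$, which is concave on positive semidefinite $2\times2$ matrices.

**Lemma 4** *Let $(X_t,\mathcal F_t)$ be a martingale in $\mathbb Z^2$ with $X_0=0$ and increments in $S$. Let $m\ge m_0(K)$, $B=2^m$ and $n=Bs$ for an integer $s\ge1$. For $0\le i<B$ put*
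$$\xi_i=X_{(i+1)s}-X_{is},\qquad a_i=\mathbf E[\xi_i\xi_i^{\top}\mid\mathcal F_{is}]/s,\qquad \Sigma=\frac1B\sum_i\mathbf E a_i=\frac{\mathbf E[X_nX_n^\top]}{n},$$
*and let $g=\sqrt{\det\Sigma}-\frac1B\sum_i\mathbf E\sqrt{\det a_i}\ge0$. Then the range of $X$ satisfies*
$$\mathbf E R_n\le Cn\,(1/m+\sqrt g).$$

**Proof:** The eigenvalues of $\Sigma$ are at most $2K^2$. Suppose first that one of them is at most $m^{-2}$. Let $M_1,M_2$ be the maxima, up to time $n$, of the absolute coordinates of $X$ in an orthonormal eigenbasis. Then $R_n\le(2M_1+2)(2M_2+2)$. Doob's inequality and Cauchy–Schwarz give $\mathbf ER_n\le C(n/m+\sqrt n)\le Cn/m$.

Now suppose both eigenvalues exceed $m^{-2}$. Put $D=\sqrt{\det\Sigma}$, $U=\Sigma^{-1/2}$ and $r=m^3\sqrt s$. Thus $m^{-2}\le D\le K^2$ and $\|U\|\le m$. With $\psi(z)=\log(1+|z|^2)$, define
$$\mathcal R_i=\{X_1,\dots,X_{is}\},\qquad \Phi_i=\sum_{y\in\mathcal R_i}\psi\big(U(X_{is}-y)/r\big).$$
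We will bound $\Phi_B$ from both sides. The derivatives of $\psi$ satisfy
$$0\le\Delta\psi(z)\le C(1+|z|)^{-4},\qquad\|\nabla^j\psi(z)\|\le C(1+|z|)^{-j}\quad(j=2,3).$$

The cells of the lattice $U\mathbb Z^2/r$ have area $1/(Dr^2)$ and diameter at most $1$. By comparison with an integral, the sums of $\Delta\psi$ and of $\|\nabla^3\psi\|$ over any translate of this lattice are at most $CDr^2$. The sum of $\|\nabla^2\psi\|$ over any $n$ points of a translate is at most $CDr^2m$. Indeed, the points with $|z|\le2^{m/2}$ obey this bound by the same comparison, and the others contribute at most $Cn2^{-m}=Cs\le CDr^2$. Hence the $\mathcal F_{is}$-measurable matrix
$$\Gamma_i=r^{-2}\sum_{y\in\mathcal R_i}\nabla^2\psi\big(U(X_{is}-y)/r\big)$$
satisfies $0\le\operatorname{tr}\Gamma_i\le CD$ and $\|\Gamma_i\|\le CDm$.

Expand the terms of $\Phi_{i+1}$ with $y\in\mathcal R_i$ in powers of $\xi_i$. The linear term has mean zero. Azuma's inequality gives $\mathbf E|\xi_i|^3\le Cs^{3/2}$, so the third-order remainder has mean at most $CDr^2\cdot m^3s^{3/2}/r^3\le Cs$. The new sites add at most
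$$\sum_{is<t\le(i+1)s}m^2|X_{(i+1)s}-X_t|^2/r^2,$$
whose mean is also at most $Cs$. Therefore
$$\mathbf E[\Phi_{i+1}-\Phi_i]\le Cs+\tfrac s2\,\mathbf E\operatorname{tr}(\Gamma_i\,Ua_iU).\tag{1}$$

Let $\mu_1,\mu_2$ be the eigenvalues of $Ua_iU$. Splitting this matrix into its scalar and traceless parts gives
$$\operatorname{tr}(\Gamma_i\,Ua_iU)\le CD(\mu_1+\mu_2)+CDm|\mu_1-\mu_2|.$$
Let $\bar{\mathbf E}$ denote expectation together with averaging over $i$. We have $\bar{\mathbf E}(\mu_1+\mu_2)=2$ and $\bar{\mathbf E}\sqrt{\mu_1\mu_2}=1-g/D$. So $\bar{\mathbf E}(\sqrt{\mu_1}-\sqrt{\mu_2})^2=2g/D$, and Cauchy–Schwarz gives $\bar{\mathbf E}|\mu_1-\mu_2|\le\sqrt{8g/D}$. Summing (1) from $\Phi_0=0$ yields
$$\mathbf E\Phi_B\le Cn(1+m\sqrt g).$$

Finally, at most $Cn/m$ sites $y$ have $|X_n-y|^2<n/m$. Every other visited site contributes at least $\log(2^m/(2K^2m^7))\ge m/2$ to $\Phi_B$. Thus $\Phi_B\ge\frac m2(R_n-Cn/m)$, and the lemma follows. $\square$

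The covariance cannot change substantially at every scale, which gives an unconditional bound.

**Lemma 5** *For $m\ge m_0(K)$ and $N=2^{m^3}$, every martingale in $\mathbb Z^2$ with increments in $S$ has $\mathbf ER_N\le CN/m$.*

**Proof:** For $0\le j\le m^2$, divide time into blocks of length $2^{mj}$. For a block with increment $\xi$, take the conditional covariance of $\xi$ given the past at the start of the block, and divide it by the block length. Let $D_j$ be the expected square root of the determinant of this matrix, averaged over the blocks.

Apply Lemma 4 conditionally to each block of length $2^{m(j+1)}$, with $s=2^{mj}$. The average expected value of $g$ is $D_{j+1}-D_j$. Since every $D_j$ lies in $[0,K^2]$, this difference is at most $K^2/m^2$ for some $j<m^2$. For that $j$, bound $R_N$ by the sum of the ranges of the blocks and use Jensen's inequality. $\square$

**Proof of Theorem 3:** For a sequence $w$ of $N$ moves, let $u(w)$ be its range. For shorter sequences define, backwards,
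$$u(w)=\max_\nu\sum_{z\in S}\nu(z)u(wz),$$
where $\nu$ runs over the mean-zero distributions on $S$. Then $0\le u\le N$. The maximizers define a martingale, so $u(\emptyset)\le CN/m$ by Lemma 5.

Linear programming duality gives a vector $\theta(w)$ such that
$$u(wz)\le u(w)+\theta(w)\cdot z\qquad\text{for all }z\in S.$$
Taking $z=\pm e_1,\pm e_2$ shows that $\|\theta(w)\|_\infty\le N$.

The strategy works in consecutive blocks of $N$ steps. It holds $\theta(w)/N$, where $w$ is the part of the current block seen so far. By telescoping, a complete block with range $R$ earns at least $(R-CN/m)/N$, and an incomplete block earns at least $-1$. The ranges of the complete blocks sum to at least $R_T-N$. $\square$

### 4.3 A Market with Hidden Drift

Call a model on $\mathbb Z^3$ *nearest-neighbor* if it has no auxiliary state and its moves lie in $\{\pm e_1,\pm e_2,\pm e_3\}$.

**Theorem 6** *(Hidden Drift) There are constants $v_0>0$, $T_0$ and a prior $\pi$ on nearest-neighbor models such that:*

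1. *under the averaged law, $(p_t)$ is a martingale in its own filtration;*
2. *$\mathbf E_\pi V^*(\omega,T)\ge2v_0$ for all $T\ge T_0$.*

We construct the averaged process first and recover the models from it. A *run* starts at a site $p$ and is specified by nonzero vectors $u,u'$ and integers $a,b\ge1$. It performs simple random walk on
$$\{p+ju:-a\le j\le b\}$$
until it reaches an end. It then makes a *turn*, which is a step $\pm u'$ with a fair sign. The run *occupies* the whole displayed set. Its *outcome* is the end reached together with the sign of the turn. Its expected duration is $ab+1$.

For use in Section 5 we also allow *forced steps*. These are deterministic moves, and each occupies the site that it leaves.

**Lemma 7** *Consider an infinite succession of runs and forced steps, each specified by the outcomes of the earlier runs. Suppose the occupied sets are always pairwise disjoint. Then, conditionally on all the outcomes, the process is a time-homogeneous Markov chain on the price vectors, and every turn is a deterministic transition of this chain. Without the conditioning, every unforced step has mean zero given the past prices.*

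**Proof:** Given the outcomes, the runs are independent simple random walks, each conditioned on its exit point. At $j$ steps from the end that it must avoid, such a walk moves away from that end with probability $(j+1)/(2j)$. At the other end it makes the prescribed turn. These rules depend only on the current site. By disjointness no site receives two rules, and we may choose the rules at the remaining sites arbitrarily. The last assertion holds because each unforced step is a fair sign times a vector determined by the past. $\square$

It therefore suffices to produce disjoint runs in $\mathbb Z^3$, with no forced steps and bounded average duration. Short runs alone could eventually trap the process. We reserve sparse families of lines for longer runs and use them to leave crowded regions.

**Tracks.** Index the coordinates modulo $3$. An odd integer $x$ has *level* $j\ge0$ if $x\equiv2^{j+1}-1\pmod{2^{j+2}}$. No integer has two levels. A *track of direction $i$* is a lattice line parallel to $e_i$ on which $x_{i+1}$ is even and $x_{i-1}$ is odd. Its level is that of $x_{i-1}$. Checking parities gives two facts:

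- Distinct tracks are disjoint.
- If $q$ lies on a track of direction $i$ and $q_i$ has level $j'$, then both points $q\pm e_{i-1}$ lie on tracks of direction $i+1$ and level $j'$.

A run of direction $i$ follows such a track, with $u=e_i$ and $u'=e_{i-1}$. Its level is that of the track. We start at $(0,0,1)$, which lies on a track of direction $1$ and level $0$.

**Stages.** We will choose an integer $k$ and then an integer $M\ge2$. Put
$$L=800(kM+1),\qquad \ell_j=2^jL .$$
A *round* consists of three runs, of directions $1,2,3$. A *stage* consists of $k$ rounds, all of the same level. Stage $n\ge0$ starts at a point $Y_n$ and has level $j_n$, with $j_0=0$.

Call level $j$ *crowded at stage $n$* if at least $M$ stages $m\le n$ satisfy $j_m=j$ and $|Y_m-Y_n|\le50k\ell_j$. Let $c_n$ be one more than the highest crowded level, or $0$ if no level is crowded. At the start of stage $n$ we set
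$$j_{n+1}=j_n+\operatorname{sign}(c_n-j_n),\tag{2}$$
where $\operatorname{sign}(0)=0$. In particular $j_1=0$.

**Endpoints.** Suppose a run of level $j$ and direction $i$ starts at $p$, and the following run is to have level $j'$. Call an integer *blocked* if it is the $i$th coordinate of an earlier run of level $j'$ and direction $i+1$ that started within distance $8\ell_{j'}$ of $p$. Take $a$ and $b$ to be the smallest integers at least $\ell_j$ for which $p_i-a$ and $p_i+b$ have level $j'$ and are not blocked. The second fact about tracks puts the following run on a track of the required kind. This completes the construction.

**Lemma 8** *Every run of level $j$ has $a,b\in[\ell_j,1.01\ell_j]$, and the occupied sets are pairwise disjoint.*

**Proof:** We prove the first claim by induction on the runs. By the induction hypothesis, an earlier run of level $j$ moves the price by at most $2\ell_j$, including its turn. An earlier stage, or part of a stage, moves it by at most $6k\ell_j$.

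Let the current run start at $p$ and belong to stage $n$. Let the following run belong to stage $n'\in\{n,n+1\}$, and write $j'=j_{n'}$ and $\ell'=\ell_{j'}$. We claim that at most $M$ stages contain runs that block an integer. This is clear if $n'=0$.

Otherwise let $m<n'$ be the last index with $j_{m+1}\le j_m$. Rule (2) gives
$$c_m\le j_{m+1}<j_{m+2}<\dots<j_{n'}=j'.$$
So level $j'$ is not crowded at stage $m$. Also $\ell_{j_m}\le2\ell'$, and the scales of the stages strictly between $m$ and $n'$ sum to at most $\ell'$. Hence $|Y_n-Y_m|\le18k\ell'$.

We also have $|p-Y_n|\le12k\ell'$. A stage containing a blocking run starts within $(6k+8)\ell'$ of $p$, and so within $50k\ell'$ of $Y_m$. Fewer than $M$ such stages have index at most $m$. Among the later stages, only $n'$ can have level $j'$. This proves the claim.

Thus at most $kM$ integers are blocked. The integers of level $j'$ have spacing $2^{j'+2}\le8\ell_j/L$, where $j=j_n$. Therefore
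$$a,b\le\ell_j+8(kM+1)\ell_j/L=1.01\ell_j .$$

For disjointness, suppose the following run shares a site with an earlier run. The two lie on the same track, so they have the same level, direction and $i$th coordinate. Their starting points are within $4\ell'$ of each other, and the following run starts within $4\ell'$ of $p$. Their common $i$th coordinate was therefore blocked, a contradiction. $\square$

It remains to show that high levels are rare. This is where we use transience. Say that stage $n$ is *near* stage $m$ if
$$n\ge m,\qquad j_n\le j_m+1,\qquad |Y_n-Y_m|\le50k\ell_{j_m}.$$

**Lemma 9** *There are absolute constants $k$ and $C_0$ such that, for every choice of $M\geq 2$ and every $m$,*
$$\mathbf E\sum_{n\text{ near }m}4^{j_n}\ \le\ C_0\,\mathbf E\,4^{j_m}.$$

**Proof:** Condition on the past at the start of stage $m$, and put $y=Y_m$ and $r=\ell_{j_m}$. Consider any round from then on. Let $z$ be its starting point, $\ell$ the scale of its stage, and $h\in\{0,\dots,k-1\}$ its index within the stage. Define
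$$w=|z-y|^2+r^2+\alpha,\qquad\alpha=(4k-3h)\ell^2/16 .$$
From one round to the next, $\alpha$ falls by at most $3\ell^2/16$. This holds between stages too, because the scale at worst halves. Moreover $\rho:=\ell/\sqrt w\le4/\sqrt k$.

Given the past, the displacement $Z$ of the round has mean zero and $|Z|\le6\ell$. It is a sum of martingale differences along the axes, with one run and one turn on each axis. Its covariance is therefore diagonal. By Lemma 8, the diagonal entries lie in $[\ell^2,1.03\ell^2]$.

The next value $w'$ is at least $w(1+J)$, where
$$J=\big(2(z-y)\cdot Z+|Z|^2-3\ell^2/16\big)/w .$$
For $k\ge16$ we have, with absolute constants,
$$|J|\le C\rho,\qquad\mathbf EJ\ge\tfrac{45}{16}\rho^2,\qquad\mathbf EJ^2\le4.12\rho^2+C\rho^3 .$$
For $|J|\le\frac12$, Taylor's theorem gives $(1+J)^{-1/4}\le1-\frac14J+\frac5{32}J^2+C|J|^3$. Since $\frac{45}{64}-\frac5{32}(4.12)>0.059$, a sufficiently large absolute $k$ ensures
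$$\mathbf E[(w')^{-1/4}\mid\text{past}]\le w^{-1/4}-\tfrac1{20}\,\ell^2w^{-5/4}.$$
Summing over rounds gives $\mathbf E\sum\ell^2w^{-5/4}\le20r^{-1/2}$.

In the first round of a stage near $m$, we have $w\le(2500k^2+1+k)r^2$. Keeping only these rounds, we obtain $\mathbf E\sum_{n\text{ near }m}\ell_{j_n}^2\le C_0r^2$, where $C_0$ depends only on $k$. Divide by $L^2$ and remove the conditioning. $\square$

**Proof of Theorem 6:** Take $M=\lceil16C_0\rceil$. We claim that
$$4^{j_{n+1}}\le1+\frac{4^{j_n}}4+\frac4M\sum_{m}4^{j_n}\,\mathbf 1\{n\text{ near }m\}.\tag{3}$$
If $j_n=c_n=0$, the first term suffices. If $j_n>c_n$, the second does. Otherwise level $c_n-1\ge j_n-1$ is crowded, so $n$ is near at least $M$ stages and the third term suffices.

Let $Q_N=\mathbf E\sum_{n<N}4^{j_n}$, which is finite because $j_n\le n$. Summing (3) and applying Lemma 9 gives
$$Q_N\le N+\tfrac14Q_N+\tfrac{4C_0}{M}Q_N,\qquad\text{so}\qquad Q_N\le2N .$$

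A stage of level $j$ has expected duration at most $4k\ell_j^2$. The first $N$ stages thus take expected time at most $8kL^2N$. Let $T\ge T_0:=16kL^2$ and $N=\lfloor T/T_0\rfloor$. With probability at least $1/2$, these stages and their $3kN$ turns are complete by time $T$.

By Lemmas 7 and 8, the outcomes determine a nearest-neighbor model. Let $\pi$ be its distribution. There are no forced steps, so Part 1 holds. At each turn $\|b_t\|_1=1$, and hence
$$\mathbf E_\pi V^*(\omega,T)\ge\frac{3kN}{2T}\ge\frac3{64L^2}.$$
Take $v_0=1/(64L^2)$. $\square$

### 4.4 Putting the Pieces Together

**Proof of Theorem 1(a):** Theorem 2 and the inequality of arithmetic and geometric means give
$$G_T(A_{\rm stat})\ge H_T-\gamma T/2-\Lambda R_T,\qquad\Lambda=C\kappa/\gamma.$$
In Theorem 3, choose $m\le C\kappa/\gamma^2$ large enough that the term $CT/m$ there is at most $\gamma T/(2\Lambda)$. Put $\eta=1/(1+\Lambda N)$ and hold the convex combination of positions
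$$\eta A_{\rm stat}+\eta\Lambda N A_{\rm range}.$$
The terms in $R_T$ cancel, so on every path the gain is at least
$$\eta\,(H_T-\gamma T)-2 .$$
Since $N=2^{m^3}$, we have $\eta\ge e^{-C\kappa^3/\gamma^6}$. Scale the positions down so that the coefficient equals this bound, and take expectations. Choosing $\gamma=v/2$ shows that the class is universally profitable. $\square$

**Proof of Theorem 1(b):** Let $\pi$ be the prior of Theorem 6 and let $E=\{\omega:V^*(\omega,T)\ge v_0\}$. Nearest-neighbor models have $V^*\le1$, so $\pi(E)\ge v_0$.

Under the averaged law, the gain of any strategy is a martingale with increments at most $1$ in absolute value. Hence $\mathbf E[G_T(A)^2]\le T$, and Cauchy–Schwarz gives
$$\mathbf E[G_T(A)\mid E]\le\sqrt{T/v_0}.$$
Some model in $E$ therefore has $V(A,\omega,T)\le1/\sqrt{v_0T}$. $\square$

The conclusion of (b) also holds, with other constants, if all three prices must move by $\pm1$ at every step. It suffices to apply the injective linear map $e_i\mapsto2e_i-(1,1,1)$ to the construction.

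## 5 The Cost of a Second Asset

For fixed $K$ and $\kappa$, Theorem 1 guarantees a profit of only $\exp(-O(v^{-6}))$ with two assets. We now show that no polynomial guarantee is possible. Planar walks are only barely recurrent, so a simpler version of the preceding construction survives for a very long time.

**Theorem 10** *(Two Assets) For $d=2$, $K\ge2$ and all sufficiently small $v$,*
$$\limsup_{T\to\infty}f(v,T)\le\exp(-c/\sqrt v).$$

**Proof:** Let $L$ be a large integer and $W=\lceil e^{c_1\sqrt L}\rceil$, where $c_1$ is a small absolute constant. We may assume $W\ge10L$. The process is divided into *epochs*. Epoch $n$ starts at its *center* $(6Wn,1)$ and consists of rounds.

A round now consists of two runs, both with $a=b=h$ for one integer $h\in[L,2L]$:

- a horizontal run with $u=2e_1$ and $u'=(1,1)$, on sites of parity (even, odd);
- a vertical run with $u=2e_2$ and $u'=(1,-1)$, on sites of parity (odd, even).

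A round stays within distance $6L$ of its start. Given the past, its displacement $Z$ is symmetric with covariance $(4h^2+2)I$.

Suppose a round starts at $z=(x,y)$. Its vertical run will use one of the columns $x\pm2h\pm1$. The next horizontal run will use one of the rows $y\pm2h+\{0,\pm2\}$. Choose the least $h\in[L,2L]$ for which none of these lines was used by an earlier round of the epoch starting within $20L$ of $z$. This keeps the runs disjoint. Each such earlier round excludes at most $10$ values of $h$.

The epoch ends if no $h$ is available, or if $z$ is at distance at least $W$ from the center. Since its runs are disjoint, it has a bounded number of rounds. Its final site is unoccupied, and different epochs lie in disjoint discs of radius $2W$.

We then move to the next center by at most $CW$ forced steps. After an even epoch, we step to a neighboring site of parity (even, even). After an odd epoch, we use parity (odd, odd). We follow a shortest path with steps $\pm2e_1,\pm2e_2$ to a neighbor of the next center, and step onto the center. Parity separates these paths from the runs and from the adjacent paths, and all other pairs of paths lie in disjoint vertical strips. Lemma 7 therefore applies and gives a prior $\pi$.

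We claim that an epoch reaches distance $W$ with probability at least $1/2$. Fix a site $q$ within distance $W$ of the center. Let $w=\beta L^2+|z-q|^2$ and $F(z)=\log w$, where $\beta\ge144$. Then $\Delta F=4\beta L^2/w^2$, and the fourth derivatives of $F$ within distance $6L$ of $z$ are at most $C/w^2$. The odd Taylor terms have mean zero by symmetry, so for a large absolute $\beta$,
$$\mathbf E F(z+Z)-F(z)\ge(8\beta-C)L^4/w^2\ge L^4/w^2 .$$

The right side is at least $c$ when $|z-q|\le20L$, and $0\le F\le C\log W$ throughout the epoch. From the start of any round, the expected number of further rounds starting within $20L$ of $q$ is thus at most $C\log W$. Repeated use of Markov's inequality bounds the probability of $L/10$ such rounds by $2^{1-cL/\log W}$. Running out of values of $h$ requires this event for one of at most $9W^2$ sites $q$. The claim follows for small $c_1$ and large $L$.

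Let $\tau$ be the number of steps in an epoch. These are martingale steps of squared length at most $4$, so the claim gives $\mathbf E\tau\ge W^2/8$. The epochs are independent and identically distributed up to translation. By the strong law of large numbers, the upper limiting fraction of forced steps is at most $C/W$. Only forced steps contribute to expected gain under the averaged law. Hence, uniformly in $A$,
$$\mathbf E_\pi V(A,\omega,T)\le C/W+o(1).\tag{4}$$

A trader who knows the outcomes earns $2h$ on each run by betting on its exit point. The run has expected duration $h^2+1\le3Lh$. The strong law and Fatou's lemma now give $\liminf_TV^*(\omega,T)>c_2/L$ for $\pi$-almost every $\omega$, with $c_2>0$ absolute.

Take $L=\lfloor c_2/v\rfloor$. Then $\pi(V^*(\omega,T)\ge v)\to1$, so conditioning on this event changes (4) by $o(1)$. We conclude that $\limsup_Tf(v,T)\le C/W\le\exp(-c/\sqrt v)$. $\square$

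For $K\ge2$, the best two-asset guarantee is thus $\exp(-v^{-\Theta(1)})$. We have not determined the exponent, which our bounds place between $1/2$ and $6$.

## 6 Restricting the Transitions

One might suspect that three assets fail only because three-dimensional walks revisit states too rarely for learning. Transience alone is not the obstacle. The models of Section 4.3 also make moves that can never be undone.

Call a model without auxiliary state *$\delta$-elliptic* if, at every price vector, each of the moves $\pm e_1,\dots,\pm e_d$ has probability at least $\delta$.

**Theorem 11** *(Elliptic Markets) For all $d,K$ and $\delta,\gamma>0$, there are a strategy $A$ and constants $\eta,C'>0$ such that every $\delta$-elliptic model satisfies*
$$V(A,\omega,T)\ge\eta\,\big(V^*(\omega,T)-\gamma\big)-C'/T\qquad\text{for all }T.$$

**Proof:** The set $\Omega$ of these models is compact in the product topology and is closed under translation of the transition rules. For a finite path $w$ from $0$, let $P_\omega(w)$ be its probability and $b_\omega(w)$ the drift at its last site. A prior $\pi$ on $\Omega$ makes prices a martingale exactly when
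$$\mathbf E_\pi[P_\omega(w)\,b_\omega(w)]=0\quad\text{for all }w.\tag{5}$$
We first show that (5) implies
$$\mathbf E_\pi V^*(\omega,n)\le C\sqrt{\log(2Kn+1)/n}.\tag{6}$$

Let $\mathcal L$ be the $\sigma$-field generated by the variables $P_\omega(\lambda)$, where $\lambda$ runs over the loops from $0$ to $0$. Placing loops before $w$ multiplies its probability by theirs. So (5) remains true with any monomial in these bounded variables inserted, and therefore $\mathbf E_\pi[P_\omega(w)b_\omega(w)\mid\mathcal L]=0$. In other words, prices are still a martingale given $\mathcal L$.

For each site $x$, fix a nearest-neighbor path $\zeta$ from $x$ to $0$. It has positive probability in every model. Given $\omega$ and $p_n=x$, a path $w$ of length $n$ to $x$ has probability proportional to $P_\omega(w\zeta)$, which is a loop probability. So given $\mathcal L$ and $p_n$, the path carries no further information about $\omega$. In terms of conditional mutual information,
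$$I(\omega;p_1,\dots,p_n\mid\mathcal L)=I(\omega;p_n\mid\mathcal L)\le d\log(2Kn+1).$$

By the chain rule, the left side is a sum of $n$ expected relative entropies. The term at time $t$ compares the true law of the next move, with mean $b_t$, to its law given $\mathcal L$ and the past, with mean zero. By Pinsker's inequality, this term is at least $c\,\mathbf E\|b_t\|_1^2$. Cauchy–Schwarz gives (6).

Fix $n$ so that the right side of (6) is less than $\gamma$. Let $\mathcal G\subset C(\Omega)$ be the linear span of the coordinates of the functions $P_\omega(w)b_\omega(w)$. We claim that some $g\in\mathcal G$ satisfies
$$g(\omega)>V^*(\omega,n)-\gamma\quad\text{for all }\omega\in\Omega.\tag{7}$$
If not, the Hahn–Banach theorem separates $\mathcal G$ from the open convex set of continuous functions satisfying (7). The separating functional vanishes on $\mathcal G$. It is positive, because that set is closed under adding nonnegative functions. After normalization it is a prior that satisfies (5) and has $\mathbf E_\pi V^*(\omega,n)\ge\gamma$. This contradicts (6).

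The function $g$ is the expected gain of a trading rule with finite duration and bounded positions. Start a copy of this rule at every time $t$, reading prices relative to $p_t$. Only boundedly many copies are active at once, so for some $\eta>0$ the sum of their positions, multiplied by $\eta$, lies in $[-1,1]^d$.

By (7) and the Markov property, the copy started at time $t$ has expected gain at least
$$\frac1n\sum_{t\le s<t+n}\mathbf E_\omega\|b_s\|_1-\gamma .$$
Sum over $t<T$. The boundary terms, including the unfinished copies, are bounded independently of $\omega$ and $T$. $\square$
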